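# The Masked Matrix Separation Problem: A Square Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang separate an incoherent $n\times n$ matrix of rank $r$ from a masked sparse matrix by convex programming. Under their restricted infinity norm property, order $\sqrt{n/r}$ nonzero entries per row and column are allowed. Without a mask, the same program is known to allow order $n/r$. We show that this improvement is impossible under their hypotheses. Consider masks of spectral norm at most one, a fixed restricted infinity norm constant $0<\delta<1/4$, and incoherence of optimal order. For every fixed $\varepsilon>0$, the smallest sparsity at which the program can fail for all regularization parameters lies between $c\max\{ne^{-Cr},(n/r)^{1/2}\}$ and $C\max\{ne^{-cr},(n/r)^{1/2+\varepsilon}\}$. Thus the guaranteed density decays exponentially in the rank, and the exponent $1/2$ is optimal when $r/\log n\to\infty$. Our masks are orthogonal projections with the null space property.

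## 1 Introduction

Masked matrix separation asks for a low rank matrix $L_0$ and a sparse matrix $S_0$, given a mask $G$ and the sum
$$M_0=L_0+GS_0. \tag{1}$$
We take all four matrices to be $n\times n$. Chen and Wang [6] analyze the program
$$\min_{S,L}\ \gamma\|S\|_1+\|L\|_*\quad\text{subject to }L+GS=M_0. \tag{2}$$
When $G$ is invertible, an alternative is to remove the mask first and solve
$$\min_{S,Y}\ \gamma\|S\|_1+\|Y\|_*\quad\text{subject to }Y+S=G^{-1}M_0. \tag{3}$$

Suppose that $\|G\|\le1$, that $L_0$ has rank $r$ and incoherence of optimal order, and that $S_0$ has at most $d$ nonzero entries in each row and column. If $G$ has the restricted infinity norm property (RINP) with a fixed constant $\delta<1/3$, then (2) succeeds for $d\lesssim\sqrt{n/r}$ by [6].

The first analysis for $G=I$ gave the same bound [4]. It was later improved to $d\lesssim n/r$ [9, 7], and one might expect a similar improvement for masks. We prove that there is none. For every fixed $\delta>0$ and $\varepsilon>0$, the program can fail at rank $O(\log n)$ with $d=O(n^{1/2+\varepsilon})$. At that rank the unmasked program allows order $n/\log n$.

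### 1.1 Applications

One application proposed in [6] is simultaneous deblurring and background removal, where $M_0=G(S_0+L_0)$. Our examples have this form. Chen and Deen [5] precondition the problem so that all nonzero singular values of the mask equal one. Their procedure leaves our examples unchanged, so the barrier applies to it as well.

### 1.2 Related Work and Contributions

The case $G=I$ is robust principal component analysis [2, 4]. Model (1) was studied earlier by Mardani, Mateos and Giannakis [10] and by Rambhatla, Li, Ren and Haupt [12]. They give sufficient conditions using restricted isometry or frame assumptions. The closest works to ours are [6], whose hypotheses we use, and the improvement of Hsu, Kakade and Zhang [9]. The usual block diagonal obstruction occurs at $d\approx n/r$. We know of no earlier obstruction of smaller order under these hypotheses.

Our main result, Theorem 2.6, is the two-sided bound in the abstract. It has two parts.

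- Theorem 2.4 constructs projection masks on which (2) fails for every $\gamma$. They have the null space property [8] of order $d$, so basis pursuit recovers every $d$-sparse vector through them.
- Theorem 2.5 proves recovery for $d\lesssim ne^{-Cr}$ when $\delta<1/4$. At bounded rank, this raises the guarantee of [6] from order $\sqrt n$ to order $n$.

Both parts rest on a connection with entrywise low rank approximation of the identity matrix, a subject surveyed by Alon [1]. The construction uses two standard ingredients, linear hashing [3] and small-bias sets [11]. Section 3 shows that the decomposition stays identifiable up to order $n/r$, and that (3) can succeed where (2) fails.

The barrier concerns worst-case masks and supports. As in [6, Definition 2.1], RINP is required on the support of $S_0$. We claim no barrier for Gaussian masks or for masks having RINP on every sparse support.

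## 2 Main Results

### 2.1 Notations and Preliminaries

We write $\|A\|$, $\|A\|_*$ and $\|A\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise. The largest absolute row sum is $\|A\|_{\ell_\infty}$. It is submultiplicative, and $\|AB\|_\infty\le\|A\|_{\ell_\infty}\|B\|_\infty$.

Let $\Omega(S)$ be the space of matrices supported within the support of $S$. Let $d(S)$ be the largest number of nonzero entries in a row or column of $S$. Schur's test gives $\|A\|\le d(S)\|A\|_\infty$ for $A\in\Omega(S)$.

For a subspace $U$ with orthogonal projection $P_U$, put
$$\beta(U)=\max_i\|P_Ue_i\|_2,\qquad \beta(U,G)=\max_i\|P_UGe_i\|_2 .$$
Every $r$-dimensional subspace of $\mathbb R^n$ has $\beta(U)\ge\sqrt{r/n}$.

**Definition 2.1.** Let $0<\delta<1$ and $1\le r\le n$. A triple $(G,S_0,L_0)$ of $n\times n$ matrices is *$(\delta,r)$-admissible* if the following hold.

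1. $\|G\|\le1$.
2. $G$ has the $S_0$-$\delta$-RINP of [6]: $\|(I-G^\top G)A\|_\infty\le\delta\|A\|_\infty$ for all $A\in\Omega(S_0)$.
3. $L_0$ has rank $r$, and its column space $U$ and row space $V$ satisfy $\beta(U,G)\le2\sqrt{r/n}$ and $\beta(V)\le2\sqrt{r/n}$.

**Definition 2.2.** A triple is *recoverable* if $(S_0,L_0)$ is the unique minimizer of (2) for some $\gamma>0$. Let $d_\delta(n,r)$ be the least value of $d(S_0)$ among $(\delta,r)$-admissible triples that are not recoverable.

Put $\operatorname{inc}(L_0,G)=\beta(U,G)+\beta(V)\max_i\|Ge_i\|_2$. We use [6, Corollary 3.1] with its column scaling equal to the identity. It gives recoverability under RINP with $\delta<1/3$ whenever
$$d(S_0)\operatorname{inc}(L_0,G)<\frac{1-3\delta}{6\|G\|}. \tag{4}$$
Admissible triples have $\operatorname{inc}(L_0,G)\le4\sqrt{r/n}$. This gives the first inequality in
$$\frac{1-3\delta}{24}\sqrt{\frac nr}\ \le\ d_\delta(n,r)\ \le\ \frac nr . \tag{5}$$
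For the second, take $G=I$, let $L_0$ consist of $r$ all-ones diagonal blocks of order $\lfloor n/r\rfloor$ padded by zeros, and let $S_0=-L_0$. This triple is admissible and has $M_0=0$.

For $G=I$, the result of [9, Theorem 2 of the arXiv version] gives recoverability when $d(S_0)\max\{\beta(U),\beta(V)\}^2\le1/15$. For an admissible triple with $G=I$, it therefore suffices that
$$d(S_0)\le\frac{n}{60r}. \tag{6}$$

### 2.2 Masks on Which the Program Fails

Fix $0<\delta\le1/2$ and integers $\ell\ge0$, $b\ge1$. Define
$$T=\left\lceil\frac{32(\ell+1)}{\delta}\right\rceil,\qquad q=2^b,\qquad k=q^{2^\ell},\qquad r_0=3bT^{\ell+2}. \tag{7}$$

We first approximate the $k\times k$ identity by a matrix of rank at most $r_0$. To place the approximation inside a mask of norm one, we need to factor its error as $WB$ with $WW^\top$ small. A direct random approximation gives a bound of order $k^2$ for the row sums of $WW^\top$. Hashing $\ell$ times first reduces the exponent to $1+2^{-\ell}$. This reduction is what leads to the exponent $1/2$.

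**Lemma 2.3.** *Assume $q\ge2T$. There are $h\le2k$, matrices $W\in\mathbb R^{k\times h}$ and $B\in\mathbb R^{h\times k}$, and a subspace $E\subset\mathbb R^k$ such that:*

1. *$\|W\|_\infty\le\delta/32$, and every column of $B$ has $\ell_1$ norm one;*
2. *$\|WW^\top\|_{\ell_\infty}\le T^{\ell+2}qk$;*
3. *the rows of $I+WB$ lie in $E$, where $\dim E\le r_0$ and $\beta(E)^2\le r_0/k$.*

*Proof.* For $0\le i\le\ell$, let $q_i=q^{2^{\ell-i}}$ and let $\Gamma_i$ be the additive group of the field with $q_i$ elements. Thus $q_0=k$ and $q_\ell=q$.

For $i<\ell$, identify the groups $\Gamma_i$ and $\Gamma_{i+1}^2$. Choose distinct field elements $\alpha_1,\dots,\alpha_T\in\Gamma_{i+1}$, and define surjective homomorphisms
$$\pi_{i,j}:\Gamma_i\to\Gamma_{i+1},\qquad\pi_{i,j}(x,y)=x+\alpha_jy .$$
Two distinct points have the same image for at most one $j$. Hence the symmetric $q_i\times q_i$ matrix
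$$D_i(u,v)=\frac1T\,\#\{j:\pi_{i,j}(u)=\pi_{i,j}(v)\}-\mathbf 1_{u=v}$$
has entries in $\{0,1/T\}$. Its row sums equal $q_{i+1}-1\le\sqrt{q_i}$.

At the last level, draw $s=3bT^2$ independent uniform characters $\chi_j:\Gamma_\ell\to\{\pm1\}$. For $u\ne0$, Hoeffding's inequality gives
$$\Pr\Big(\Big|\frac1s\sum_j\chi_j(u)\Big|>\frac1T\Big)\le2e^{-3b/2}.$$
Since $2^{b+1}e^{-3b/2}<1$, we can fix characters for which none of these events occurs. Set
$$D_\ell(u,v)=\frac1s\sum_j\chi_j(u)\chi_j(v)-\mathbf 1_{u=v}.$$
For all $0\le i\le\ell$ we now have
$$\|D_i\|_\infty\le1/T,\qquad\|D_i\|_{\ell_\infty}^2\le q\,q_i. \tag{8}$$

A word $w=(j_1,\dots,j_i)\in\{1,\dots,T\}^i$ determines the homomorphism $\pi_w=\pi_{i-1,j_i}\circ\dots\circ\pi_{0,j_1}$ from $\Gamma_0$ onto $\Gamma_i$. The empty word gives the identity. Let $\Pi_w$ be the $k\times q_i$ matrix with entries $\mathbf 1_{\pi_w(x)=u}$. Its row sums are $1$ and its column sums are $k/q_i$. For $i=|w|<\ell$, the definition of $D_i$ gives
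$$\Pi_w(I+D_i)\Pi_w^\top=\frac1T\sum_{j=1}^T\Pi_{wj}\Pi_{wj}^\top. \tag{9}$$

For each word of length at most $\ell$, put
$$W_w=(\ell+1)\,\Pi_wD_{|w|},\qquad B_w=\frac{\Pi_w^\top}{(\ell+1)T^{|w|}} .$$
Form $W$ by placing the $W_w$ side by side, and form $B$ by stacking the $B_w$ in the same order. Then $h=\sum_iT^iq_i\le2k$, because successive terms have ratio $T/q_{i+1}\le1/2$.

By (8), $\|W\|_\infty\le(\ell+1)/T\le\delta/32$. Each word length contributes $1/(\ell+1)$ to each column sum of the nonnegative matrix $B$. This proves property 1.

There are at most $2T^\ell$ words. By (8), a word of length $i$ satisfies
$$\|W_wW_w^\top\|_{\ell_\infty}\le(\ell+1)^2\cdot q\,q_i\cdot\frac{k}{q_i}.$$
Since $2(\ell+1)^2\le T^2$, property 2 follows.

Finally, (9) makes the sum defining $WB$ telescope:
$$I+WB=\frac1{T^\ell}\sum_{|w|=\ell}\Pi_w(I+D_\ell)\Pi_w^\top=\frac1{sT^\ell}\sum_{|w|=\ell}\sum_{j=1}^s(\chi_j\circ\pi_w)(\chi_j\circ\pi_w)^\top .$$
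Let $E$ be the span of the $sT^\ell=r_0$ characters $\chi_j\circ\pi_w$ of $\Gamma_0$. Distinct characters are orthogonal sign vectors, so $\beta(E)^2=\dim E/k$. This proves property 3. ∎

**Theorem 2.4.** *With the parameters (7), suppose that*
$$q\ge2T,\qquad r\ge17r_0,\qquad\frac nr\ge\frac{700\,qk^2}{\delta^2}.$$
*Then there is a $(\delta,r)$-admissible triple $(G,S_0,L_0)$ with*
$$d:=d(S_0)\le\frac{r_0}{k}\cdot\frac nr \tag{10}$$
*and the following properties.*

*(a) $G$ is an orthogonal projection, $\|I-G\|_\infty\le\delta$, and $GL_0=L_0$.*

*(b) $\|z_J\|_1\le\frac13\|z\|_1$ for every $z\in\ker G$ and every index set $J$ with $|J|\le d$.*

*(c) There is a pair $(S_1,L_1)$ with*
$$L_1+GS_1=L_0+GS_0,\qquad L_1^\top L_1=L_0^\top L_0,\qquad\|S_1\|_1=\tfrac12\|S_0\|_1>0 .$$

*In particular, $(S_0,L_0)$ does not minimize (2) for any $\gamma>0$.*

*Proof.* Take $W,B,E$ from Lemma 2.3. Let $d$ be the least even integer that is at least $r_0n/(2rk)$. The assumptions give
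$$d\ge\frac{r_0n}{2rk}\ge\frac{1024\,T^{\ell+2}qk}{\delta^2}. \tag{11}$$
The middle quantity exceeds $2$, so $d\le r_0n/(rk)$. Hence $17kd\le n$.

**The mask.** Choose an even integer $t\in[1/\delta,2/\delta]$, and note that $t\le d$. Let $\zeta$ be the vector consisting of $t$ entries equal to $1/(8t)$ followed by $7d$ entries equal to $1/(8d)$. Then
$$\|\zeta\|_1=1,\qquad\|\zeta\|_\infty=\frac1{8t},\qquad\sigma:=\|\zeta\|_2^2\ge\frac1{64t}. \tag{12}$$
Any $d$ entries of $\zeta$ sum to at most $1/4$.

Let $\mathbf 1_d$ be the all-ones vector. Since $kd+h(t+7d)\le17kd\le n$, we may define
$$\Phi=\begin{pmatrix}I_k\otimes\mathbf 1_d\\0\\0\end{pmatrix}\in\mathbb R^{n\times k},\qquad\Psi=\begin{pmatrix}0\\I_h\otimes\zeta\\0\end{pmatrix}\in\mathbb R^{n\times h},\qquad Z=\frac2d\,\Phi W+\Psi .$$
Here $\Phi$ and $\Psi$ occupy disjoint sets of rows. Let $P$ be the orthogonal projection onto the range of $Z$, and set $G=I-P$.

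Put $\lambda=4/(d\sigma)$ and $Q=\lambda WW^\top$. By (12), $\lambda\le512/(\delta d)$. Lemma 2.3, inequality (11) and the Neumann series give
$$\|Q\|_{\ell_\infty}\le\delta/2,\qquad\|(I+Q)^{-1}\|_{\ell_\infty}\le2 .$$
We have $Z^\top Z=\sigma(I+\lambda W^\top W)$ and $W(I+\lambda W^\top W)^{-1}=(I+Q)^{-1}W$. Expanding $P=Z(Z^\top Z)^{-1}Z^\top$ yields $P=P_1+P_2+P_2^\top+P_3$, where
$$P_1=\frac1d\Phi(I+Q)^{-1}Q\Phi^\top,\qquad P_2=\frac2{d\sigma}\Phi(I+Q)^{-1}W\Psi^\top,\qquad P_3=\frac1\sigma\Psi(I+\lambda W^\top W)^{-1}\Psi^\top .$$
The four summands have disjoint supports. Each row of $\Phi$ or $\Psi$ has at most one nonzero entry, and $\|(I+\lambda W^\top W)^{-1}\|\le1$. Therefore
$$\|P_1\|_\infty\le\frac\delta d,\qquad\|P_2\|_\infty\le\frac2d\cdot2\cdot\frac\delta{32}\cdot\frac{\|\zeta\|_\infty}{\sigma}\le\frac\delta d,\qquad\|P_3\|_\infty\le\frac{\|\zeta\|_\infty^2}{\sigma}\le\frac1t\le\delta. \tag{13}$$
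Thus $\|I-G\|_\infty\le\delta$.

For (b), write $z=Zx$. Then $\|z\|_1\ge\|\Psi x\|_1=\|x\|_1$. For $|J|\le d$,
$$\|z_J\|_1\le2\|Wx\|_\infty+\tfrac14\|x\|_1\le\left(\tfrac\delta{16}+\tfrac14\right)\|x\|_1\le\tfrac13\|z\|_1 .$$

**The sparse matrices.** Set
$$S_0=\frac1d\Phi\Phi^\top,\qquad S_1=\frac12\Psi B\Phi^\top .$$
The matrix $S_0$ has $k$ constant diagonal blocks of order $d$. So $d(S_0)=d$, which proves (10). Also $\|S_0\|_1=kd$ and $\|S_1\|_1=kd/2$.

By (13), every entry in the first $kd$ columns of $P=I-G^\top G$ has magnitude at most $\delta/d$. Each column of a matrix in $\Omega(S_0)$ has at most $d$ nonzero entries, all in the first $kd$ rows. Hence $G$ has the $S_0$-$\delta$-RINP.

The identity $GZ=0$ says that $G\Psi=-\frac2dG\Phi W$. It follows that
$$Y:=G(S_0-S_1)=\frac1d\,G\Phi(I+WB)\Phi^\top .$$
The rows of $Y$ therefore lie in $\Phi E$. Since $\Phi/\sqrt d$ is an isometry that repeats each coordinate $d$ times,
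$$\beta(\Phi E)^2=\frac{\beta(E)^2}{d}\le\frac{r_0}{kd}\le\frac{2r}n .$$

**The low rank matrices.** Let $\mathcal A$ be the span of the vectors $e_{2i-1}-e_{2i}$ with $i\le n/2$. Because $d$ and $t$ are even, $\mathcal A$ is orthogonal to the ranges of $\Phi$ and $\Psi$. So $G$ is the identity on $\mathcal A$, and the columns of $Y$ are orthogonal to $\mathcal A$.

For $1\le j\le n/2$, take $j$ disjoint groups of $\lfloor n/(2j)\rfloor$ of these spanning vectors and sum each group. The sums span a $j$-dimensional space $\mathcal A_j\subset\mathcal A$ with
$$\beta(\mathcal A_j)^2=\frac1{2\lfloor n/(2j)\rfloor}\le\frac{2j}n .$$
Put $\mathcal A_0=\{0\}$. The orthogonal sum $V=\Phi E\oplus\mathcal A_{r-\dim E}$ has dimension $r$ and satisfies $\beta(V)^2\le4r/n$.

Let $O$ map $V$ isometrically onto $\mathcal A_r$ and vanish on $V^\perp$. For $\theta>0$ define
$$L_0=\theta O-\tfrac12Y,\qquad L_1=\theta O+\tfrac12Y .$$
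Then $L_1-L_0=G(S_0-S_1)$. Since $O^\top Y=0$,
$$L_0^\top L_0=\theta^2P_V+\tfrac14Y^\top Y=L_1^\top L_1 .$$
This proves (c). The rows of $L_0$ lie in $V$, so the same identity shows that its row space is exactly $V$.

We have $GO=O$ and $GY=Y$, so $GL_0=L_0$, which completes (a). The column space $U$ of $L_0$ thus satisfies $\beta(U,G)=\beta(U)$. As $\theta\to\infty$, the rank $r$ matrices $L_0/\theta$ converge to the rank $r$ matrix $O$, so $P_U\to P_{\mathcal A_r}$. For large $\theta$ we obtain $\beta(U)^2\le4r/n$, and the triple is admissible. ∎

### 2.3 Separable Conditions

We next prove a converse: a failure at low density produces a low rank approximation of a large identity matrix.

For $0<\eta<1$, let $\kappa(r,\eta)$ be the largest order of a square matrix with rank at most $r$, unit diagonal, and off-diagonal entries of magnitude at most $\eta$. Its columns lie in the $\ell_\infty$ unit ball of a space of dimension at most $r$, and their pairwise distances are at least $1-\eta$. The identity matrix and a comparison of volumes give, respectively,
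$$r\le\kappa(r,\eta)\le\Big(1+\frac2{1-\eta}\Big)^r. \tag{14}$$

**Theorem 2.5.** *Let $\delta,\tau>0$ satisfy $\delta+3\tau<1/4$. Put $\rho=\frac12-\delta-3\tau$ and $\eta=(\delta+3\tau)/\rho<1$. Then*
$$d_\delta(n,r)\ge\frac{\tau^5\,n}{80\,r\,\kappa(r,\eta)} .$$

*Proof.* Suppose that an admissible triple is not recoverable and that $d=d(S_0)$ is smaller than the right side. Set
$$\beta^2=\frac{4r}n,\qquad\gamma=\frac{\beta^2}\tau,\qquad f=\frac{2d\beta^2}\tau .$$
By (14), $dr^2/n\le\tau^5/80$. Consequently
$$d\beta^2\le\tau,\qquad f\le\frac\tau2,\qquad\frac{nf^2}{\tau^4}\le\frac d\tau. \tag{15}$$

**A direction that does not increase the objective.** There are $s>0$ and $N$ with $\|N\|_1=1$ such that $(S_0+sN,L_0-sGN)$ has objective value no larger than $(S_0,L_0)$. Let $A$ equal $\operatorname{sign}(N)$ on the support of $S_0$ and zero elsewhere. Put
$$\omega=\langle A,N\rangle,\qquad R=(I-P_U)GN(I-P_V).$$
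The triangle inequality gives $\|S_0+sN\|_1\ge\|S_0\|_1+s(1-2\omega)$.

Let $O$ be the partial isometry in the polar decomposition of $L_0$. Since $O=P_UOP_V$, we have $\|G^\top O\|_\infty\le\beta^2$. The standard subgradient inequality for the nuclear norm, used in the same way in [4, 6], gives
$$\|L_0-sGN\|_*\ge\|L_0\|_*-s\langle O,GN\rangle+s\|R\|_* .$$
Combining these facts yields $\gamma(1-2\omega)+\|R\|_*\le\beta^2$. Since $\omega\le1$,
$$\omega\ge\frac{1-\tau}2,\qquad\|R\|_*\le\frac{2\beta^2}\tau. \tag{16}$$
In particular $S_0\ne0$, so $d\ge1$.

**A low rank matrix with a large trace.** Write $A_j$ and $N_l$ for columns of $A$ and $N$. Define
$$X=A^\top G^\top(I-P_U)GN,\qquad K=XP_V,\qquad F=X-K=A^\top G^\top R .$$
Then $\operatorname{rank}K\le r$ and $\|F\|_*\le d\|R\|_*\le f$.

RINP gives $\|G^\top GA-A\|_\infty\le\delta$. The entries of $G^\top P_UG$ are bounded by $\beta^2$, so $\|G^\top P_UGA\|_\infty\le d\beta^2\le\tau$. Hence
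$$|X_{jl}-\langle A_j,N_l\rangle|\le(\delta+\tau)\|N_l\|_1\quad\text{for all }j,l. \tag{17}$$
In particular $|X_{jl}|\le2\|N_l\|_1$. Together with $\|P_V\|_\infty\le\beta^2$, this gives $\|K\|_\infty\le2\beta^2$. From (15)–(17),
$$\operatorname{Tr}K\ge\omega-\delta-\tau-f\ge\rho+\tau .$$

Introduce the weights
$$w_l=\|N_l\|_1+\frac{\tau}{f\sqrt n}\|Fe_l\|_2 .$$
Since $\|F\|_F\le f$, the Cauchy–Schwarz inequality gives $\sum_lw_l\le1+\tau$. Let $J=\{l:K_{ll}>\rho w_l\}$. Then $\rho+\tau\le\rho(1+\tau)+2\beta^2|J|$, and so
$$|J|\ge\frac{\tau}{4\beta^2}=\frac{\tau n}{16r}. \tag{18}$$

**Removing large off-diagonal entries.** Fix $l\in J$. Then $w_l>0$, since $w_l=0$ would force $K_{ll}=0$.

Each row of $A$ has at most $d$ nonzero entries, so $\sum_j|\langle A_j,N_l\rangle|\le dw_l$. Thus $|\langle A_j,N_l\rangle|>\tau w_l$ for at most $d/\tau$ indices $j$. Also $\|Fe_l\|_2\le f\sqrt n\,w_l/\tau$. Thus $|F_{jl}|>\tau w_l$ for at most $nf^2/\tau^4\le d/\tau$ indices $j$. For every remaining $j$, (17) gives
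$$|K_{jl}|\le(\delta+3\tau)w_l\le\eta K_{ll}.$$

Join distinct $j,l\in J$ by an edge if $|K_{jl}|>\eta K_{ll}$ or $|K_{lj}|>\eta K_{jj}$. This graph has at most $2d|J|/\tau$ edges. By Turán's theorem and (18), it has an independent set of size at least
$$\frac{|J|}{1+4d/\tau}\ge\frac{\tau^2n}{80\,rd}>\kappa(r,\eta).$$
Restrict $K$ to the rows and columns in this set, and divide each column by its diagonal entry. The resulting matrix contradicts the definition of $\kappa(r,\eta)$. ∎

We can now prove the main theorem.

**Theorem 2.6.** *Fix $0<\delta<1/4$ and $\varepsilon>0$. There are $c,C>0$, depending only on $\delta$ and $\varepsilon$, such that for all $1\le r\le n$,*
$$c\max\Big\{ne^{-Cr},\Big(\frac nr\Big)^{1/2}\Big\}\ \le\ d_\delta(n,r)\ \le\ C\max\Big\{ne^{-cr},\Big(\frac nr\Big)^{1/2+\varepsilon}\Big\}.$$

*Proof.* For the first inequality, combine (5) with Theorem 2.5 and (14), taking $\tau=(1/4-\delta)/4$.

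For the second, fix $\ell$ so that $a=2^\ell$ satisfies $a/(2a+1)\ge(1-\varepsilon)/2$. This also fixes $T$ in (7). Let $b=\min\{b_1,b_2\}$, where
$$b_1=\Big\lfloor\frac{r}{51\,T^{\ell+2}}\Big\rfloor,\qquad b_2=\Big\lfloor\frac1{2a+1}\log_2\frac{\delta^2n}{700\,r}\Big\rfloor .$$
If $2^b<2T$, then $r$ or $n/r$ is bounded by a constant, and the claim follows from (5). Otherwise Theorem 2.4 applies and gives
$$d_\delta(n,r)\le3bT^{\ell+2}\,2^{-ab}\,\frac nr .$$
If $b=b_1$, the right side is at most $n2^{-b_1}\le Cne^{-cr}$. If $b=b_2$, then $2^{ab}\ge c(n/r)^{(1-\varepsilon)/2}$ and $b\le\log_2(n/r)$. In that case the right side is at most $C(n/r)^{1/2+\varepsilon}$. ∎

**Remark 2.7.** The quantity $d_\delta(n,r)$ is nonincreasing in $\delta$, so the upper bound holds for every $0<\delta<1$. With (5), for each fixed $0<\delta<1/3$ we obtain
$$d_\delta(n,r)=(n/r)^{1/2+o(1)}\quad\text{whenever } r/\log n\to\infty\text{ and }n/r\to\infty .$$

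**Remark 2.8.** In Theorem 2.4, the matrices $L_0$ and $L_1$ have the same singular values and the same row space. The failure therefore persists if the nuclear norm is replaced by any real-valued function of the singular values. It also persists if the true rank and row space are added to (2) as constraints.

## 3 Conditions on low rank and sparse matrices

### 3.1 Incoherence condition

Letting $\ell$ grow shows that very little room remains in condition (4).

**Corollary 3.1.** *Fix $0<\delta<1/3$. For infinitely many $n$, there is a $(\delta,r)$-admissible triple that is not recoverable, has $\|G\|=1$, and satisfies*
$$\max\{r,\ d(S_0)\operatorname{inc}(L_0,G)\}\le(\log n)^{C\log\log\log n}.$$
*Here $C$ depends only on $\delta$.*

*Proof.* In Theorem 2.4, let $\ell\to\infty$ and choose $b$ with $2T\le q<4T$. Set $r=17r_0$ and $n=\lceil700\,rqk^2/\delta^2\rceil$. By (10),
$$d(S_0)\operatorname{inc}(L_0,G)\le\frac{4r_0}{k}\sqrt{\frac nr}=O(r_0\sqrt q).$$
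Both this quantity and $r$ are $e^{O(\ell\log\ell)}$, while $n\ge2^{2^\ell}$. ∎

We do not know whether the bound on $d(S_0)\operatorname{inc}(L_0,G)$ can be replaced by a constant along a sequence with $n/r\to\infty$.

### 3.2 Fixed rank

At fixed rank, the rate of exponential decay is determined up to a factor of order $\log(1/\delta)$. We use Alon's bound [1]. It states that a $k\times k$ real matrix with unit diagonal and off-diagonal entries of magnitude at most $\eta$, where $k^{-1/2}\le\eta<1/4$, has rank at least $c\log k/(\eta^2\log(1/\eta))$ for an absolute constant $c>0$.

**Corollary 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\delta\le1/50$, let $r$ be sufficiently large in terms of $\delta$, and let $n$ be sufficiently large in terms of $\delta$ and $r$. Then*
$$e^{-C\delta^2\log(1/\delta)\,r}\le\frac{d_\delta(n,r)}n\le e^{-c\delta^2r}.$$

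*Proof.* Take $\tau=\delta$ in Theorem 2.5, so that $8\delta\le\eta\le10\delta$. Alon's bound gives
$$\kappa(r,\eta)\le\max\{\eta^{-2},\ e^{O(\eta^2\log(1/\eta)\,r)}\}.$$
For large $r$, the remaining factors in Theorem 2.5 are absorbed by increasing $C$.

For the other inequality, apply Theorem 2.4 with $\ell=0$, $T=\lceil32/\delta\rceil$ and $b=\lfloor r/(51T^2)\rfloor$. It gives $d_\delta(n,r)/n\le2^{-b}/17\le2^{-r/(51T^2)}$. ∎

### 3.3 Identifiability

The decomposition remains unique well beyond the point where (2) fails.

**Proposition 3.3.** *Let $\delta<1/2$. Suppose that $(G,S,L)$ and $(G,S',L')$ are $(\delta,r)$-admissible and that $L+GS=L'+GS'$. If $d(S)$ and $d(S')$ are smaller than $(1-2\delta)n/(32r)$, then $S=S'$ and $L=L'$.*

*Proof.* Let $\Delta=S-S'$, $d=\max\{d(S),d(S')\}$ and $\beta^2=4r/n$. Let $U'$ be the column space of $L'$ and $V$ the row space of $L$. Since $G\Delta=L'-L$, we have $(I-P_{U'})G\Delta(I-P_V)=0$. Each row and column of $\Delta$ has at most $2d$ nonzero entries, so
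$$\|G\Delta\|_F\le\|P_{U'}G\Delta\|_F+\|\Delta P_V\|_F\le2\sqrt{2d}\,\beta\,\|\Delta\|_F .$$

Now consider the principal submatrix of $I-G^\top G$ indexed by the support of one column of $\Delta$. The two RINP assumptions bound its absolute row sums by $2\delta$. It is symmetric, so its spectral norm is at most $2\delta$. Summing over the columns gives $\|G\Delta\|_F^2\ge(1-2\delta)\|\Delta\|_F^2$. Since $8d\beta^2<1-2\delta$, we conclude that $\Delta=0$, and then $L=L'$. ∎

For $\delta<1/4$, the examples of Theorem 2.4 lie in this range as soon as $k\ge64r_0$. With $\ell$ and $\delta$ fixed, this holds for all large $b$.

### 3.4 Invertible masks

It is observed in [6] that (2) and (3) need not have the same solution. A perturbation of our examples shows that the square root barrier separates the two programs.

**Corollary 3.4.** *In Theorem 2.4, assume also that $k\ge60r_0$. There is an invertible mask $H$ such that $(H,S_0,L_0)$ is $(\delta,r)$-admissible and the following hold for this mask. Program (3) recovers $(S_0,L_0)$ for some $\gamma>0$, and program (2) fails for every $\gamma>0$.*

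*Proof.* Let $H=G+\epsilon(I-G)$ with $0<\epsilon<1$. This matrix is symmetric and invertible, and
$$\|H\|=1,\qquad I-H^\top H=(1-\epsilon^2)(I-G),\qquad HL_0=L_0 .$$
So the triple is admissible, as is $(I,S_0,L_0)$. For $M_0=L_0+HS_0$ we have $H^{-1}M_0=L_0+S_0$. By (6) and (10), program (3) succeeds.

Put $\gamma_0=\|L_0\|_*/\|L_0\|_1$. If $\gamma<\gamma_0$, the pair $(S_0+L_0,0)$ is feasible for (2) and has a smaller objective than $(S_0,L_0)$.

If $\gamma\ge\gamma_0$, consider the feasible pair $\big(S_1,\ L_1+\epsilon(I-G)(S_0-S_1)\big)$. It lowers the objective by at least
$$\frac{\gamma_0}2\|S_0\|_1-\epsilon\|S_0-S_1\|_* .$$
This is positive for a sufficiently small $\epsilon$ that does not depend on $\gamma$. ∎
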